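\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rX}{\mathbf{X}}
\newcommand{\rY}{\mathbf{Y}}
\newcommand{\rZ}{\mathbf{Z}}
\newcommand{\rR}{\mathbf{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}

\title{\sffamily A Characterization of Uniform Mean Estimation for Heavy-Tailed Distributions}
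\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bounded functions, the fat-shattering dimension decides whether all the means in a class can be estimated simultaneously. We prove the corresponding theorem for unbounded functions under a bound on the $p$-th moment, $p\in(1,2]$. A class and its subclasses can be estimated with a common finite sample size if and only if a \emph{windowed} fat-shattering dimension is finite. The same dimension characterizes regression with heavy-tailed labels. Two features of the bounded theory are lost. First, the sample complexity is quadratic in the dimension, up to logarithms, and the square is necessary. Second, there are estimable classes on which the Median of Means (MoM) fails, as does every estimator that treats the functions one at a time. We give an estimator, the Median of Projections, that works on every estimable class.
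\end{abstract}

\section{Introduction}
One mean can be estimated under very weak assumptions. If a random variable has $p$-th absolute moment at most $v$, with $p\in(1,2]$, then MoM reaches accuracy $\eps$ and confidence $1-\delta$ from order $(v/\eps^p)^{1/(p-1)}\log(1/\delta)$ observations, which is optimal \cite{DLLO}. Learning calls for the means of a whole class of functions. H\o gsgaard and Paudice \cite{HP} showed that MoM provides them whenever the class has a suitable discretization, and asked for matching upper and lower bounds. Their condition is only sufficient. For bounded classes much more is known: uniform estimation is possible exactly when the fat-shattering dimension is finite at all scales, the sample mean then works, and its sample complexity is essentially linear in the dimension \cite{ABCH,BL}.

We determine what becomes of these three statements under heavy tails. Let $\cF\subseteq\R^{\cX}$, and write $\cD[f]$ for the mean of $f$ under a distribution $\cD$. For $\cG\subseteq\cF$, call a distribution \emph{admissible} if it belongs to
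\[
\cP(\cG,v)=\{\cD:\ \cD[|f|^p]\le v\text{ for all }f\in\cG\}.
\]
The \emph{sample complexity} $n^*(\cF,\eps,\delta,v)$ is the least $n$ such that every $\cG\subseteq\cF$ has an estimator $\theta:\cG\times\cX^n\to\R$ with
\begin{equation}\label{eq:problem}
\P_{\rX\sim\cD^n}\Big(\sup_{f\in\cG}|\theta(f,\rX)-\cD[f]|\le\eps\Big)\ge1-\delta
\qquad\text{for all }\cD\in\cP(\cG,v).
\end{equation}
We call $\cF$ \emph{estimable} if $n^*$ is finite for all $\eps,\delta,v>0$.

Subclasses have to appear in this definition because the moment assumption gets stronger as the class grows. Adding all constant functions, for instance, leaves no admissible distribution and makes \eqref{eq:problem} void. Any bound stated through a monotone complexity measure already holds for all subclasses.

\subparagraph{Contributions.}
\begin{itemize}
\item We characterize the estimable classes (Theorem~\ref{thm:main}). The parameter is a fat-shattering dimension in which a function counts only if it is bounded on the shattered points. If $d$ is this dimension at the appropriate scale, the sample complexity is at most of order $(v/\eps^p)^{1/(p-1)}(d^2+\log(1/\delta))$, up to logarithmic factors in the first term.\item We prove that the square cannot be removed (Theorem~\ref{thm:square}). For bounded data the dependence on the same parameter is linear up to logarithms.
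\item We construct an estimable class on which MoM, the trimmed mean and all other function-by-function estimators fail at every sample size (Theorem~\ref{thm:oblivious}).
\item We show that a class is estimable if and only if it is learnable in regression with heavy-tailed labels (Theorem~\ref{thm:regression}), although estimating may need quadratically more data than learning.
\end{itemize}

\section{Related Work}
The bounded case was characterized in \cite{ABCH,BL}; see \cite{AMMSW,AHMW} for recent work on the optimal scale and rate. Under heavy tails, uniform guarantees are known in terms of Rademacher averages \cite{LM,Minsker,OR}, discretizations \cite{HP}, and generic chaining when the $L_2$ distances are approximately known \cite{BM}. Sharp rates are available for particular classes, such as those arising from $\ell_p$ norms \cite{ACHLZ}. Learning and estimation of binary classes under a restricted family of distributions are studied in \cite{DKRZ,HKLM,DDH}, where it is also observed that ordinary uniform convergence need not be the right notion. We know of no earlier necessary and sufficient condition for heavy tails that covers all classes and all estimators.

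Our approach treats the large values of a function as missing, which leads to \emph{partial concept classes} \cite{Long,AHHM}. Lemma~\ref{lem:cover} is a real-valued form of the halving argument of \cite{AHHM}, with the potential of \cite{ABCH}. Lemma~\ref{lem:median} applies the one-inclusion predictor \cite{HLW} to prefixes of the sample, as in \cite{ACSZ}. Our projection is a minimum distance estimate in the spirit of \cite{Yatracos}. Partial classes of finite dimension do not satisfy uniform convergence \cite{AHHM}, so these tools alone do not give \eqref{eq:problem}. The new step is to move the problem from points to admissible distributions, where no value is missing. Our lower bounds use the acyclic groups of Otto \cite{Otto}. Locally tree-like complexes were used before, for multiclass learning, in \cite{BCDMY}.

\section{Sample Complexity Bound}
This section states the characterization and derives it from five lemmas, which are proved in Appendix~\ref{app:lemmas}.

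\subsection{Notation}
We take $\cX$ countable to avoid questions of measurability; no bound depends on its size. The letters $C,C_0,C_1$ denote absolute constants. For a batch $X\in\cX^m$, $X[f]$ is the sample mean of $f$. Since the zero estimator works when $\eps>v^{1/p}$, we assume $\eps\le v^{1/p}$ and set
\begin{equation}\label{eq:param}
\eta=\frac{\eps}{80},\qquad M=\Big(\frac v\eta\Big)^{\frac1{p-1}},\qquad
q=\frac M\eta=\Big(\frac{80^p\,v}{\eps^p}\Big)^{\frac1{p-1}}\ge80^2 .
\end{equation}
Let $\bar f$ be $f$ clipped to $[-M,M]$. We say that $f$ is \emph{visible} on $X$ if $X[\bar f^2]\le2M\eta$. Fix $\cG\subseteq\cF$ and write $\cP=\cP(\cG,v)$, which we may assume nonempty.

\begin{algorithm}[H]
\caption{Median of Projections (MoP)}\label{alg:mop}
Input: batches $X^1,\dots,X^\kappa\in\cX^m$, the class $\cG$, and $p,v,\eps$.\\
For each batch $X$, choose $\widehat\cD_X\in\cP$ such that $|\widehat\cD_X[f]-X[\bar f]|\le20\eta$ for all $f\in\cG$ visible on $X$. If there is none, use a fixed element of $\cP$.\\
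Return: for each $f\in\cG$, the median of $\widehat\cD_{X^1}[f],\dots,\widehat\cD_{X^\kappa}[f]$.
\end{algorithm}

The same map $X\mapsto\widehat\cD_X$ is used for all batches.

\subsection{Proof Overview}
The difficulty is that some function in the class may be huge at every sample point while still having a small $p$-th moment. Its sample values then say nothing about its mean. Our dimension places no restriction on such functions.

The first step sets them aside. We discretize the class only at the points where its members are at most $M$ in absolute value. This gives uniform convergence over the visible functions.

The second step replaces each batch by an admissible distribution that agrees with it on the visible functions. This \emph{projection} assigns a mean to every function, visible or not. For a fixed function the assigned mean is almost always accurate, because a fixed function is almost always visible.

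The third step makes this uniform. No function can be huge on much of an admissible distribution. Hence the class, viewed as a class of functions on $\cP$, has small dimension with no window at all. It follows that no function can be estimated badly by half of the projections. The first step costs a factor $d$ in the batch size, and the third a factor $d$ in the number of batches.

\subsection{Main Result}
\begin{definition}[Windowed dimension]
Let $\gamma,M>0$. A class $\cF$ \emph{$(\gamma,M)$-shatters} a finite set $T\subseteq\cX$ with thresholds $t\in\R^T$ if for each $\sigma\in\{\pm1\}^T$ there is a \emph{witness} $f\in\cF$ such that
\[
|f(x)|\le M\quad\text{and}\quad\sigma_x\,(f(x)-t_x)\ge\gamma\qquad\text{for all }x\in T.
\]
The supremum of the sizes of such sets is denoted by $\fat_{\gamma,M}(\cF)$.
\end{definition}
For a class bounded by $M$ this is the usual fat-shattering dimension. In general it can be far smaller than the dimension of the clipped class, since large values are discarded instead of being rounded to $\pm M$.

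\begin{theorem}[Main theorem]\label{thm:main}
Let $p\in(1,2]$. A class $\cF$ is estimable if and only if $\fat_{\gamma,M}(\cF)<\infty$ for all $\gamma,M>0$. More precisely, let $0<\eps\le v^{1/p}$ and $\delta\in(0,1/2)$, let $\eta,M,q$ be as in \eqref{eq:param}, and put $d=\max\{1,\fat_{\eta,M}(\cF)\}$. Then
\[
\frac{\fat_{3\eps,\,v^{1/p}}(\cF)-1}{4}\ \le\ n^*(\cF,\eps,\delta,v)\ \le\ Cq\Big(d^2\ln^4(dq)+\ln\frac1\delta\Big),
\]
and the upper bound is attained by Algorithm~\ref{alg:mop}.
\end{theorem}

\begin{remark}
We note three consequences.
\begin{itemize}
\item Estimability does not depend on $p$.
\item The confidence term is the one needed for a single function \cite{DLLO}. It does not multiply the dimension.
\item The lower bound uses only distributions on whose support $\cG$ is bounded. So a class that can be estimated from bounded data, at every bound, can also be estimated from heavy-tailed data.
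\end{itemize}
\end{remark}

\subsection{Analysis}
Assume $d<\infty$ and put $\Lambda(N)=2d\ln^2(3NM/\eta)$. The first lemma holds for any $0<\eta\le M$.

\begin{lemma}[Discretization]\label{lem:cover}
For every $T\subseteq\cX$ with $|T|\le N$ there is $V\subseteq[-M,M]^T$ with $\ln|V|\le\Lambda(N)$ and the following property. Each $f\in\cF$ has a $u_f\in V$ such that $|f(x)-u_f(x)|\le4\eta$ whenever $x\in T$ and $|f(x)|\le M$.
\end{lemma}

A symmetrization over the visible functions then shows that one projection is accurate for any given function.

\begin{lemma}[Projection]\label{lem:proj}
Let $m\ge8q$, $\cD\in\cP$ and $\rX\sim\cD^m$. For every $f\in\cG$,
\[
\P\big(|\widehat\cD_{\rX}[f]-\cD[f]|>40\eta\big)\le\alpha:=5\exp\Big(\Lambda(2m)-\frac m{10q}\Big).
\]
\end{lemma}

A \emph{partial class} is a set of maps into $\{0,1,\star\}$. Its VC dimension is the largest size of a set on which it realizes all patterns of zeros and ones. Given $\cD\in\cP$ and $f\in\cG$, define $h_f:\cP\to\{0,1,\star\}$ by
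\[
h_f(Q)=\begin{cases}0&\text{if }|Q[f]-\cD[f]|\le40\eta,\\ 1&\text{if }|Q[f]-\cD[f]|>80\eta,\\ \star&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Lifting]\label{lem:lift}
The partial class $\{h_f:f\in\cG\}$ has VC dimension at most $k_0:=\lceil C_0d\ln^2(dq)\rceil$.
\end{lemma}

The next lemma passes from each function to all functions. Its polynomial dependence on $\alpha$ is what keeps $\ln(1/\delta)$ apart from $d$.

\begin{lemma}[Amplification]\label{lem:median}
Let $\cH$ be a partial class of VC dimension at most $k_0$, where $k_0\ge1$, and let $k=32k_0$. Let $\rZ_1,\dots,\rZ_k$ be discrete i.i.d.\ variables such that $\P(h(\rZ_1)\ne0)\le\alpha$ for all $h\in\cH$, where $\alpha>0$. Then
\[
\P\big(\exists h\in\cH:\ h(\rZ_1)=\dots=h(\rZ_k)=1\big)\le2^{k+1}(144k_0\alpha)^{k/4}.
\]
\end{lemma}

All our lower bounds for estimation use one elementary principle.

\begin{lemma}[Pairing]\label{lem:pair}
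For $g$ in a finite set, let $\cG_g$ be a class and let $\cD_g$ be uniform on points $x_g(1),\dots,x_g(K)$. Suppose that for all $i_1,\dots,i_n\in[K]$ there is an involution $g\mapsto g'$ such that, for every $g$,
\begin{itemize}
\item $x_g(i_j)=x_{g'}(i_j)$ for all $j\in[n]$, and
\item $|\cD_g[f]-\cD_{g'}[f]|>2\eps$ for some $f\in\cG_g\cap\cG_{g'}$.
\end{itemize}
Then for every estimator $\theta$ there is $g$ such that $\sup_{f\in\cG_g}|\theta(f,\rX)-\cD_g[f]|>\eps$ with probability at least $1/2$ over $\rX\sim\cD_g^n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=32k_0$ and $\kappa=2k$, and let $\cD\in\cP$. If the median misses $\cD[f]$ by more than $\eps=80\eta$, then $h_f$ equals $1$ on at least $k$ of the projections. By Lemmas~\ref{lem:proj}--\ref{lem:median}, this happens for some $f\in\cG$ with probability at most
\[
\binom{2k}{k}2^{k+1}(144k_0\alpha)^{k/4}\le2\,(2^{20}k_0\alpha)^{k/4}.
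\]
This is at most $\delta$ as soon as
\begin{equation}\label{eq:m}
\frac m{10q}\ge\Lambda(2m)+\ln(5\cdot2^{20}k_0)+\frac4k\ln\frac2\delta .
\end{equation}
Now $\Lambda(2m)=2d\ln^2(6mq)\le m/(20q)$ for all $m\ge Cqd\ln^2(dq)$. Hence \eqref{eq:m} holds for
\[
m=\Big\lceil C_1q\Big(d\ln^2(dq)+\frac1\kappa\ln\frac1\delta\Big)\Big\rceil,
\]
and $n=m\kappa$ obeys the upper bound.

For the lower bound, let $T$ be $(3\eps,v^{1/p})$-shattered, with $|T|\ge2$, and let $\cG$ consist of its witnesses. Every distribution on $T$ is admissible for $\cG$. Form $K=\lfloor|T|/2\rfloor$ disjoint pairs in $T$. Let $g\in\{0,1\}^K$ select the point $x_g(i)$ from the $i$-th pair. Given $n\le K/2$ indices, obtain $g'$ by flipping $g$ at all other indices. Let $f$ be a witness that is high on the points selected by $g$ and low elsewhere, and let $f'$ be a witness of the opposite pattern. Each flipped pair contributes at least $12\eps/K$ to $\cD_g[f-f']-\cD_{g'}[f-f']$, so this difference is at least $6\eps$. Thus the mean of $f$ or of $f'$ changes by at least $3\eps$. Lemma~\ref{lem:pair} gives $n^*>K/2\ge(|T|-1)/4$.

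The upper bound shows that finite dimensions imply estimability. If $\fat_{\gamma,M}(\cF)=\infty$, the lower bound with $\eps=\gamma/3$ and $v=M^p$ shows that $\cF$ is not estimable.
\end{proof}

\section{Lower Bounds}
Both unusual features of Theorem~\ref{thm:main}, the square and the use of the whole class by the estimator, are necessary. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[The square is necessary]\label{thm:square}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. For all $p\in(1,2]$, $M\ge2$ and $n\ge1$, there is a finite class $\cF$ such that
\[
\fat_{\gamma,M}(\cF)\le C_\gamma\sqrt{n\ln M}\qquad\text{and}\qquad n^*(\cF,\tfrac13,\tfrac13,2)>n.
\]
The lower bound already holds for $\cG=\cF$.
\end{theorem}

\begin{theorem}[The functions must be estimated jointly]\label{thm:oblivious}
There is an estimable class $\cF$ such that for every $n$ and every $\theta:\cF\times\cX^n\to\R$ there is a distribution $\cD$ with
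\[
\P_{\rX\sim\cD^n}\Big(\exists f\in\cF:\ \cD[|f|^p]\le2\ \text{ and }\ |\theta(f,\rX)-\cD[f]|>\tfrac13\Big)\ge\tfrac12 .
\]
\end{theorem}

\begin{remark}\label{rem:lower}
These results mark the limits of Theorem~\ref{thm:main}.
\begin{itemize}
\item However fine the scale and however wide the window, order $d^2$ observations can be needed at constant accuracy. If $\cG$ is bounded by $M$ on the support of $\cD$, the sample mean needs a number that is linear in $d$ up to logarithms \cite{ABCH,BL}.
\item In Theorem~\ref{thm:oblivious}, put $\cG=\{f\in\cF:\cD[|f|^p]\le2\}$. Then $\cD$ is admissible for $\cG$, and MoP succeeds on $\cG$ once $n$ exceeds a constant. Every estimator whose answer on $f$ does not depend on $\cG$ fails. This includes MoM with any number of batches, and the sample mean of any truncation of $f$ chosen in advance.
\item The main theorem of \cite{HP} is stated with central moments. Theorem~\ref{thm:main} uses uncentered moments, and it becomes false with central ones (Appendix~\ref{app:central}). If the means are known in advance up to $O(v^{1/p})$, it can be applied to the recentered class.
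\end{itemize}
\end{remark}

\section{Applications}
We relate estimability to learning, and then bound the dimension of a concrete unbounded class. The proofs are in Appendix~\ref{app:appl}.

\subsection{Regression with Heavy-Tailed Labels}
\paragraph{Preliminaries.} A learner maps labeled examples to a predictor $\hat h:\cX\to\R$, not necessarily in $\cF$. Call $\cF$ \emph{learnable} if for all $\eps,v>0$ some learner with a finite sample size satisfies
\[
\E|\hat h(\rX)-\rY|\le\inf_{f\in\cF}\E|f(\rX)-\rY|+\eps
\]
for every law of $(\rX,\rY)$ with $\E|\rY|^p\le v$. The left side also averages over the sample. Nothing is assumed about the moments of $\cF$.

\begin{theorem}\label{thm:regression}
A class is learnable if and only if it is estimable. With $\eta,M,q$ as in \eqref{eq:param} and $d'=\max\{1,\fat_{\eta,3M}(\cF)\}$, a sample of size $Cq^2d'\ln^2(d'q)$ suffices for learning.
\end{theorem}

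\begin{remark}
The equivalence between learning and estimation known from \cite{ABCH,BL} thus survives heavy tails, but only qualitatively. At any fixed accuracy, Theorem~\ref{thm:square} supplies classes that are learned from $O(\sqrt n\ln^2n)$ examples and need more than $n$ observations for estimation.
\end{remark}

\subsection{Linear Predictors with Singular Losses}
\paragraph{Preliminaries.} Let $\cX$ lie in the unit ball of a Hilbert space, and let $\ell:\R\to\R$ be $L_M$-Lipschitz on the set $\{t:|\ell(t)|\le M\}$, for each $M$. This allows poles: for $\ell(t)=1/t$, with $\ell(0)=0$, one can take $L_M=M^2$. Put $\cF_W=\{\ell(\langle w,\cdot\rangle):\|w\|\le W\}$.

\begin{proposition}\label{prop:poles}
We have $\fat_{\gamma,M}(\cF_W)\le(L_MW/\gamma)^2$. Hence $\cF_W$ is estimable, with a sample complexity that does not depend on the dimension of the space.
\end{proposition}

\begin{remark}
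For $\ell(t)=1/t$ and an infinite orthonormal set $\cX$, the class takes all values $\pm\sqrt s/W$ on any $s$ points. Its ordinary fat-shattering dimension is infinite at every scale, and clipping does not repair this.
\end{remark}

\section{Conclusions}
The windowed dimension decides both uniform mean estimation and regression under heavy tails. Estimation can cost the square of this dimension, and it can require an estimator that couples the functions. Our worst-case bounds match in $d$, up to logarithms, at fixed accuracy, and they match in the confidence term. We have not determined the joint dependence on $d$ and $\eps$. MoP also needs to know $v$, and we make no claim about its running time.

\appendix
\section{Proofs of the Lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Cover $[-M,M]$ by $b=\lfloor M/\eta\rfloor+1$ consecutive intervals of the form $[a,a+2\eta)$, starting at $-M$. Their intersections with $[-M,M]$ are the \emph{cells}. For $H\subseteq\cF$, let $s(H)$ count the pairs $(A,t)$ such that $H$ $(\eta,M)$-shatters $A\subseteq T$ with thresholds $t$, all of which are midpoints of these intervals. The empty set counts when $H\ne\emptyset$. Then $s(\cF)\le(1+Nb)^d$.

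Let $H_{x,I}=\{f\in H:f(x)\in I\}$. If the cells $I,I'$ are neither equal nor adjacent, then
\begin{equation}\label{eq:halving}
s(H_{x,I})+s(H_{x,I'})\le s(H).
\end{equation}
Indeed, neither subclass shatters a set containing $x$, and $H$ shatters whatever either of them does. A pair shattered by both yields a further pair for $H$: add $x$, with the midpoint of an intermediate cell as its threshold.

Given $f$, start with $H=\cF$ and go through $T$ in a fixed order. At $x$, let $I^*$ be the first cell maximizing $s(H_{x,I})$. If $f(x)$ lies in a cell $I$ that is neither equal nor adjacent to $I^*$, record $(x,I)$, replace $H$ by $H_{x,I}$, and let $u_f(x)$ be the left endpoint of $I$. Otherwise let $u_f(x)$ be the left endpoint of $I^*$. The approximation property is immediate.

By \eqref{eq:halving}, each record at least halves $s(H)$. Since $f\in H$ throughout, there are at most $d\log_2(1+Nb)$ records. They determine $u_f$, so $\ln|V|\le d\log_2(1+Nb)\ln(1+Nb)\le\Lambda(N)$.
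\end{proof}

We collect two estimates. Suppose that $f$ is visible on a batch $X$ contained in $T$. Then $|f|>M$ on at most a fraction $2\eta/M$ of the batch, and $|u_f-\bar f|\le2M$ there. Also $|u_f|\le|\bar f|+4\eta$ everywhere. Therefore
\begin{equation}\label{eq:vis}
X[|u_f-\bar f|]\le8\eta,\qquad X[u_f^2]\le4M\eta+32\eta^2\le5M\eta .
\end{equation}
Next, let $\cD\in\cP$ and $f\in\cG$. Then $\cD[|f-\bar f|]\le vM^{1-p}=\eta$ and $\cD[\bar f^2]\le vM^{2-p}=M\eta$. Call $X$ \emph{typical} for $(f,\cD)$ if $f$ is visible on $X$ and $|X[\bar f]-\cD[f]|\le2\eta$. Chernoff's inequality for $\bar f^2/M^2$ and Bernstein's inequality for $\bar f$ give
\begin{equation}\label{eq:typ}
\P_{\rX\sim\cD^m}(\rX\text{ is not typical})\le e^{-m/(3q)}+2e^{-3m/(10q)}\le3e^{-m/(4q)},
\end{equation}
where the first term bounds the probability that $f$ is not visible.

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
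Let $\mathcal B$ be the event that some $f\in\cG$ is visible on $\rX$ and has $|\rX[\bar f]-\cD[f]|>20\eta$. On $\mathcal B$, choose such an $f$. By \eqref{eq:typ} and $m\ge8q$, an independent batch $\rX'$ is typical for $(f,\cD)$ with probability at least $1/2$. Let $V$ be given by Lemma~\ref{lem:cover} for the set of points in the two batches. When $\rX'$ is typical, \eqref{eq:vis} shows that $u=u_f$ satisfies
\begin{equation}\label{eq:swap}
|\rX[u]-\rX'[u]|>2\eta,\qquad\rX[u^2]+\rX'[u^2]\le10M\eta .
\end{equation}
Swap the $i$-th points of the two batches with probability $1/2$, independently over $i$. This preserves their joint law, the set $V$, and the second condition in \eqref{eq:swap}. That condition implies $\sum_i(u(\rX_i)-u(\rX_i'))^2\le20mM\eta$. By Hoeffding's inequality, each $u\in V$ therefore satisfies \eqref{eq:swap} with probability at most $2e^{-m/(10q)}$ over the swaps. Hence $\P(\mathcal B)\le4\exp(\Lambda(2m)-m/(10q))$.

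Outside $\mathcal B$, the distribution $\cD$ itself meets the constraints in Algorithm~\ref{alg:mop}. So $\widehat\cD_{\rX}$ meets them too, and $|\widehat\cD_{\rX}[f]-\cD[f]|\le40\eta$ for all visible $f$. A fixed $f$ fails to be visible with probability at most $e^{-m/(3q)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Suppose that $Q_1,\dots,Q_k\in\cP$ are shattered. Fix one witness in $\cG$ for each of the $2^k$ patterns, and put $Q_0=\cD$. For distinct witnesses $f,f'$ there is $i\in[k]$ with $|Q_i[f-f']-Q_0[f-f']|>40\eta$. Consequently
\begin{equation}\label{eq:sep}
\max_{0\le i\le k}|Q_i[f]-Q_i[f']|>20\eta .
\end{equation}
Draw a batch of size $t=\lceil4q\ln(6(k+1))\rceil$ from each $Q_i$. Every $Q_i$ is admissible, so by \eqref{eq:typ} all $k+1$ batches are typical for a given witness with probability at least $1/2$. Fix batches $X^0,\dots,X^k$ for which this holds for at least $2^{k-1}$ witnesses, and apply Lemma~\ref{lem:cover} to their union.

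By \eqref{eq:vis}, these witnesses satisfy $|Q_i[f]-X^i[u_f]|\le10\eta$ for all $i$. By \eqref{eq:sep}, their vectors $u_f$ are distinct. Thus $(k-1)\ln2\le2d\ln^2(3(k+1)tq)$, which implies $k\le C_0d\ln^2(dq)$.
\end{proof}

\begin{fact}[One-inclusion predictor \cite{HLW,AHHM}]\label{fact:oig}
For a partial class of VC dimension at most $k_0$ there is a binary predictor, independent of the order of its training examples, that makes at most $k_0$ leave-one-out mistakes on any finite $\{0,1\}$-labeled sequence realized by the class.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
Let $\nu$ be the law of $\rZ_1$, and put $\beta=144k_0\alpha$ and $N=\lfloor1/(8\alpha)\rfloor$. Draw independent $\rZ'_0,\dots,\rZ'_N\sim\nu$. Train the predictor on $\rZ_1,\dots,\rZ_{j-1}$ labeled $1$ and $\rZ'_1,\dots,\rZ'_N$ labeled $0$, and let $B_j$ be the set where it predicts $1$. Call $j$ a \emph{hit} if $\rZ_j\in B_j$ and $\nu(B_j)\le\beta$. Given the primed variables and $\rZ_1,\dots,\rZ_{j-1}$, a hit has probability at most $\beta$. So
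\begin{equation}\label{eq:hits}
\P(\text{at least }k/4\text{ hits})\le2^k\beta^{k/4}.
\end{equation}

Now condition on the multiset $\{\rZ_1,\dots,\rZ_k\}$, so that its order is uniformly random, and suppose that some $h\in\cH$ equals $1$ on it. The event $\mathcal A=\{h(\rZ'_1)=\dots=h(\rZ'_N)=0\}$ has probability at least $7/8$. Let $j>k/2$. Fact~\ref{fact:oig} and the exchangeability of $\rZ_1,\dots,\rZ_j$ give $\P(\mathcal A,\rZ_j\notin B_j)\le k_0/j\le1/16$. The exchangeability of $\rZ'_0,\dots,\rZ'_N$ gives
\[
\E[\mathbf 1_{\mathcal A}\,\nu(B_j)]=\P(\mathcal A,\rZ'_0\in B_j)\le\alpha+\frac{k_0}{N+1}\le9k_0\alpha,
\]
so $\P(\mathcal A,\nu(B_j)>\beta)\le1/16$. Thus $\P(\mathcal A,\ j\text{ is not a hit})\le1/8$. By Markov's inequality, with probability at least $7/8-1/4>1/2$, at least half of the indices $j>k/2$ are hits. Comparing with \eqref{eq:hits} proves the lemma.
\end{proof}

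\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Draw $g$ and $i_1,\dots,i_n$ uniformly. Given the indices, the estimator returns the same answers for $g$ and $g'$, so it fails for at least one of them. Its failure probability, averaged over $g$, is therefore at least $1/2$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Preliminaries}
We use the existence of finite groups without short coset cycles.

\begin{fact}[Acyclic groups \cite{Otto}]\label{fact:otto}
For every finite set $\mathcal J$ and every $N\ge3$ there is a finite group $\Gamma$, generated by distinct elements $(s_J)_{J\in\mathcal J}$ of order two, whose subgroups $\Gamma[a]=\langle s_J:J\in a\rangle$, $a\subseteq\mathcal J$, satisfy:
\begin{enumerate}
\item[(i)] $\Gamma[a]\cap\Gamma[b]=\Gamma[a\cap b]$;
\item[(ii)] if $U_1,\dots,U_l$, with $3\le l\le N$, are left cosets of such subgroups and any two cyclically consecutive ones intersect, then some three cyclically consecutive ones have a common element.
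\end{enumerate}
\end{fact}

By (i), a nonempty intersection of such cosets is again such a coset. So (ii) with $l=3$ and induction show that pairwise intersecting cosets have a common element.

Fix $n\ge1$, $B\ge4$ and $N\ge4$, and let $K=\lceil nB^2\rceil$. Apply Fact~\ref{fact:otto} to the family $\mathcal J$ of $n$-element subsets of $[K]$, and put $\Gamma_i=\Gamma[\{J:i\in J\}]$. Let $G$ be the graph whose vertices are the pairs $(i,g\Gamma_i)$, two distinct vertices being adjacent if their cosets intersect. We call $i$ the \emph{color} of the vertex. The vertices of a clique have distinct colors. For $g\in\Gamma$ and $J\in\mathcal J$, define the cliques
\[
A_g=\{(i,g\Gamma_i):i\in[K]\},\qquad S_{g,J}=\{(i,g\Gamma_i):i\in J\},
\]
and let $\cD_g$ be uniform on $A_g$.

\begin{lemma}\label{lem:graph}
The graph $G$ has no induced cycle of length between $4$ and $N$. Moreover, with $S=S_{g,J}$ and $g'=gs_J$, we have $A_g\cap A_{g'}=S$, and every path from $A_g\setminus S$ to $A_{g'}\setminus S$ that avoids $S$ has at least $N$ vertices.
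\end{lemma}
\begin{proof}
The first claim follows from (ii). By (i), $s_J\in\Gamma_i$ exactly when $i\in J$, which gives $A_g\cap A_{g'}=S$. Also $\bigcap_{i\in J}g\Gamma_i=\{g,g'\}$. The cosets of a clique have a common element, so every clique containing $S$ lies in $A_g$ or in $A_{g'}$.

Suppose that a shortest path as in the statement has fewer than $N$ vertices. It is induced, and each vertex of $S$ is adjacent to both of its ends. Each vertex of $S$ is then adjacent to the whole path, since otherwise there would be a short induced cycle. So every edge of the path forms a clique with $S$, and lies within $A_g\setminus S$ or within $A_{g'}\setminus S$. These sets are disjoint, a contradiction.
\end{proof}

We will apply Lemma~\ref{lem:pair} with $x_g(i)=(i,g\Gamma_i)$. Given $i_1,\dots,i_n$, choose $J\in\mathcal J$ containing them and use the involution $g'=gs_J$. The first hypothesis of that lemma then holds. If $f=1$ on $A_g\setminus S_{g,J}$ and $f=0$ on $A_{g'}\setminus S_{g,J}$, then
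\begin{equation}\label{eq:gap}
\cD_g[f]-\cD_{g'}[f]=1-n/K>2/3 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:square}}
Take $B=2M$, $r=\lceil4/\gamma\rceil$, $D=\sqrt{n\ln(eK/n)}$, and a value $N>r$ to be fixed below. Note that $D\le C\sqrt{n\ln M}$. Let $\rR\subseteq[K]$ contain each color independently with probability $1/D$.

\paragraph{The class.} Fix $(g,J)$ and write $S=S_{g,J}$ and $A=A_g\setminus S$. Given $R\subseteq[K]$, a \emph{carrier} is a vertex outside $S$ whose color is in $R$. For $x\notin S$, consider the walks $x_0,\dots,x_j=x$ such that $x_0\in A$ and $x_0,\dots,x_{j-1}$ are carriers. The \emph{level} $\lambda_R(x)$ is the smaller of $r$ and the least such $j$. Define
\[
f_{g,J}(x)=\begin{cases}B&\text{if }x\in S,\\ 1-\E\lambda_{\rR}(x)/r&\text{otherwise,}\end{cases}
\]
and let $\cF$ consist of all these functions.

Every $\cD_g$ is admissible for $\cF$ with $v=2$, because $1+nB^p/K\le2$. The function $f_{g,J}$ equals $1$ on $A$, and by Lemma~\ref{lem:graph} it vanishes on $A_{gs_J}\setminus S$. So \eqref{eq:gap} and Lemma~\ref{lem:pair} give $n^*(\cF,\frac13,\frac13,2)>n$.

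It remains to show that no set $T$ of size $\tau=\lceil C'_\gamma D\rceil$ is $(\gamma,M)$-shattered, for a large enough $C'_\gamma$. Suppose that $T$ is shattered, with witnesses $f_\sigma$ and thresholds $t$. Since $B>M$, the set $S$ of each witness misses $T$. In particular $t\in[0,1]^T$.

\paragraph{Step 1: a clique separator.} Let $G'$ be the subgraph induced by $T$, the cliques $A_g$ of the witnesses, and one shortest walk for each witness, each $R$, and each $x\in T$ of level less than $r$. It has at most $\tau+2^\tau(K+2^K\tau r)$ vertices, and we take $N$ larger than this number. Then $G'$ is chordal. From now on levels are computed in $G'$, which does not change them on $T$.

A chordal graph has a tree decomposition into cliques, and hence a clique $Z$ such that each component of $G'-Z$ contains at most $\tau/2$ points of $T$ \cite{GRE}. For the witness $f_\sigma=f_{g,J}$, let $W_\sigma$ be the component containing $A_g\setminus Z$, or the empty set if $A_g\subseteq Z$. Then
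\begin{equation}\label{eq:margin}
\sum_{x\in T\setminus W_\sigma}\sigma_x\,(f_\sigma(x)-t_x)\ge\frac{\gamma\tau}2 .
\end{equation}

\paragraph{Step 2: a short description of the levels.} Fix $\sigma$ and $R$. Let $j_0$ be the least level of a carrier in $Z$, with $j_0=r$ if there is none. Let $F\subseteq R\cap J$ be the set of those colors in $R$ that occur in $S\cap Z$. Given $R$, the set $F$ determines the carriers in $Z$. Since $Z$ is a clique, every vertex of $Z\setminus S$ has level at most $j_0+1$. Put
\[
\mathsf E=\{x\in Z\setminus S:\lambda_R(x)<j_0\}.
\]

For $z\in Z$ and $x\notin Z$, let $\rho_R(z,x)$ be the least length of a walk from $z$ to $x$ whose inner vertices avoid $Z$ and have colors in $R$. This does not depend on $\sigma$. Let $x\notin Z\cup W_\sigma$. Every walk from $A$ to $x$ visits $Z$. After its last visit it stays in the component of $x$, which misses $S$. Therefore
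\[
\lambda_R(x)=\min\Big\{r,\ \min_z\big(\lambda_R(z)+\rho_R(z,x)\big)\Big\},
\]
where $z$ ranges over the carriers in $Z$. Define $\tilde\lambda(x)=j_0$ on $Z$, and $\tilde\lambda(x)=\min\{r,\,j_0+\min_z\rho_R(z,x)\}$ elsewhere. Then $\tilde\lambda$ depends only on $(R,j_0,F)$, and
\begin{equation}\label{eq:approx}
|\lambda_R-\tilde\lambda|\le1\qquad\text{on }T\setminus(W_\sigma\cup\mathsf E).
\end{equation}

\paragraph{Step 3: the set $\mathsf E$ is small.} We show that $\E_{\rR}|\mathsf E|\le D$ for each $\sigma$. Consider the connected sets $Y$ that meet $A$ and avoid $Z$, and let $\partial Y$ be the set of neighbors of $Y$ in $Z$. The sets $\partial Y$ form a chain. Indeed, suppose that $z\in\partial Y\setminus\partial Y'$ and $z'\in\partial Y'\setminus\partial Y$. The set $Y\cup Y'$ is connected because $A$ is a clique, and none of its vertices is adjacent to both $z$ and $z'$. A shortest path in $Y\cup Y'$ from a neighbor of $z$ to a neighbor of $z'$, together with $z$ and $z'$, is then an induced cycle of length at least four. This contradicts chordality.

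If $j_0=0$, then $\mathsf E$ is empty. Otherwise $\mathsf E=(A\cap Z)\cup(\partial Y\setminus S)$, where $Y$ is the set of carriers of level at most $j_0-2$. This $Y$ is empty or of the type just considered. So $Z\setminus S$ has an ordering, independent of $R$, in which $\mathsf E$ is always an initial segment. The set $\mathsf E$ contains no carrier, while the vertices of $Z\setminus S$ are carriers independently with probability $1/D$. The claim follows.

\paragraph{Step 4: counting.} Define $w=w(\sigma,R)\in[-1,1]^T$ by $w_x=1-\tilde\lambda(x)/r-t_x$ for $x\notin W_\sigma$, and $w_x=0$ otherwise. By \eqref{eq:margin}, \eqref{eq:approx}, Step 3 and $1/r\le\gamma/4$, every $\sigma$ satisfies
\begin{equation}\label{eq:corr}
\frac{\gamma\tau}4\le D+\E_{\rR}\langle\sigma,w(\sigma,\rR)\rangle .
\end{equation}
Fix $R$ and let $\sigma$ be uniform. Write $\pi$ for the law of $w$ and $H$ for Shannon entropy. For $a>0$,
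\[
\E\big[\pi(w)e^{a\langle\sigma,w\rangle}\big]\le\sum_y\pi(y)\,\E e^{a\langle\sigma,y\rangle}\le e^{a^2\tau/2}.
\]
Jensen's inequality and the best choice of $a$ give $\E\langle\sigma,w\rangle\le\sqrt{2\tau H(w)}$.

The vector $w$ is determined by $T\cap W_\sigma$, $j_0$ and $F$. The first two take at most $\tau+1$ and $r+1$ values. Comparing the law of $F$ with the distribution on subsets of $R$ proportional to $(n/K)^{|F|}$ gives
\[
H(F)\le\frac{n|R|}K+\E_\sigma|F|\,\ln\frac Kn .
\]
Since $\E|\rR|=K/D$ and $\E_{\rR}|F|\le n/D$, the average of this bound over $\rR$ is at most $(n/D)\ln(eK/n)=D$. By concavity, \eqref{eq:corr} now yields
\[
\frac{\gamma\tau}4\le D+\sqrt{2\tau\big(D+\ln((\tau+1)(r+1))\big)}.
\]
As $D\ge1$, this is false when $C'_\gamma$ is large enough. \qed

\subsection{Proof of Theorem~\ref{thm:oblivious}}
For each $n$, build the graph $G_n$ with $N=4$ and $B=B_n=n+3$. Let $\cX$ be the disjoint union of these finite graphs. For $(g,J)$ belonging to $G_n$, let $f_{g,J}$ equal $1$ on $A_g\setminus S_{g,J}$, $0$ on $A_{gs_J}\setminus S_{g,J}$, $B_n$ on the rest of $G_n$, and $0$ outside $G_n$. Let $\cF$ consist of all these functions.

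The function $f_{g,J}$ has $p$-th moment at most $2$ under both $\cD_g$ and $\cD_{gs_J}$. So \eqref{eq:gap} and Lemma~\ref{lem:pair}, with $\cG_g=\{f\in\cF:\cD_g[|f|^p]\le2\}$, give the stated failure.

To see that $\cF$ is estimable, let $T$ be $(\gamma,M)$-shattered with $|T|\ge2$. All functions are nonnegative, so a witness is nonzero wherever it is high. Hence $T$ lies in a single $G_n$. Suppose that $B_n>M$, and take two points of $T$. Witnesses of the patterns $(+,+)$ and $(+,-)$ belong to $G_n$ and must take the values $(1,1)$ and $(1,0)$ there. The first makes the two points adjacent. The second makes them nonadjacent, by Lemma~\ref{lem:graph}. So $T$ lies in one of the finitely many graphs with $B_n\le M$. Thus $\fat_{\gamma,M}(\cF)<\infty$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Details of Remark~\ref{rem:lower}}\label{app:central}
On the same domain, consider the functions $B_n\mathbf 1_{A_g}$. A $(\gamma,M)$-shattered set again lies in a graph with $B_n\le M$, so all windowed dimensions are finite. Any $n+1$ of the subgroups $\Gamma_i$ intersect trivially, so distinct cliques $A_g$ share at most $n$ vertices. Hence every function has variance at most $B_n^2n/K\le1$ under every $\cD_g$. Yet the mean of $B_n\mathbf 1_{A_g}$ differs by more than $2B_n/3$ between $\cD_g$ and $\cD_{gs_J}$. By Lemma~\ref{lem:pair}, no sample size suffices when only the central moments are bounded.

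\section{Proofs for the Applications}\label{app:appl}
\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Suppose that $d'<\infty$. Clip the labels to $[-M,M]$, which changes every risk by at most $\eta$. The learner receives $2n-1$ examples and a test point $\rX_{2n}$. It applies Lemma~\ref{lem:cover}, with window $3M$, to the set $\{\rX_1,\dots,\rX_{2n}\}$, and clips the vectors of $V$ to $[-M,M]$. For $f\in\cF$, $|y|\le M$ and $x$ in this set,
\[
|u_f(x)-y|\le|f(x)-y|+4\eta .
\]
For $|f(x)|\le3M$ this follows from the lemma, and otherwise $|f(x)-y|>2M$.

Let $L_1(u)$ and $L_2(u)$ be the average losses on the first and last $n$ examples. The learner predicts with a minimizer $\hat u$ of $L_1$ over $V$, breaking ties in a fixed way. This choice is symmetric in the last $n$ examples, so the expected test loss is $\E L_2(\hat u)$. Random swaps and the sub-Gaussian maximal inequality give
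\[
\E\max_{u\in V}\big(L_2(u)-L_1(u)\big)\le2M\sqrt{\frac{4d'\ln^2(18nq)}n},
\]
which is at most $\eta$ for $n\ge Cq^2d'\ln^2(d'q)$. Since $L_1(\hat u)\le L_1(u_f)$ for every $f$, the excess risk for the original labels is at most $7\eta\le\eps$.

Conversely, let $T$ be $(\gamma,M)$-shattered. Draw $\sigma$ uniformly, let $\rX$ be uniform on $T$, and let $\rY=\sigma_{\rX}M$. The risk of the witness $f_\sigma$, averaged over $\sigma$, is at most $M-\gamma$. A learner with $n$ examples has expected loss at least $M$ at every unseen point. Its average excess risk is therefore at least $\gamma-Mn/|T|$. So learnability forces all windowed dimensions to be finite, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poles}]
Extend $\ell$ from $\{|\ell|\le M\}$ to an $L_M$-Lipschitz function $\tilde\ell$ on $\R$. If $T$ is $(\gamma,M)$-shattered, replacing $\ell$ by $\tilde\ell$ does not change the witnesses on $T$. By the contraction inequality for Rademacher averages,
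\[
\gamma|T|\le\E_\sigma\sup_{\|w\|\le W}\sum_{x\in T}\sigma_x\tilde\ell(\langle w,x\rangle)
\le L_MW\,\E_\sigma\Big\|\sum_{x\in T}\sigma_xx\Big\|\le L_MW\sqrt{|T|}.\qedhere
\]
\end{proof}

\end{document}
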